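# Sharp worst-case bounds for the continuation approach to hydropower revenue maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Release scheduling with variable head is a nonconvex problem. Baayen, Rauw and Piovesan proposed to solve it by following a path of stationary points that starts at the constant-head linear model. This paper determines how much revenue the end of that path can lose, assuming constant efficiency, a fixed tailwater level, nonnegative prices, and bounds on levels and releases only. For one prismatic reservoir whose head varies by a factor $\kappa$, the worst-case ratio of optimal to attained revenue is exactly
$$\frac{2\kappa+2-\sqrt{6\kappa+3}}{\kappa}.$$
This is less than $2$ for every $\kappa$, and it is $1+\varepsilon^2/6+O(\varepsilon^3)$ for $\kappa=1+\varepsilon$. Other local optima can lose a factor of order $\kappa$. If adjustable releases have positive prices, every path ends at the stationary schedule that keeps the reservoir fullest, and a modified deformation has a sharp ratio below $2$ for concave spline level-volume relations. For a cascade of two prismatic reservoirs, the worst-case ratio is at least $\kappa$ for any choice of nominal heads, which is no better than the guarantee of the linear model.

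## 1 Introduction

The power produced by a turbine with flow $Q$, head difference $\Delta H$ and constant efficiency $\eta$ is $P=g\rho\eta Q\Delta H$. Because of this product, a release scheduling problem may have several local optima. Baayen, Rauw and Piovesan [1] select one of them by means of the deformation
$$P=g\rho\eta\,Q\,\big[(1-\theta)(\Delta H)_0+\theta\,\Delta H\big],\qquad \theta\in[0,1], \tag{1}$$
where $(\Delta H)_0>0$ is a nominal head. They solve the linear program at $\theta=0$ and track its solution to $\theta=1$. On a test problem this yields about 4% more energy than the linear model. The method raises three questions: (I) whether the path is free of singularities, (II) which local optimum it selects, and (III) how much revenue remains to be gained.

Question (I) is the subject of [1], where the absence of singularities is called *path stability*. Later work derives global optimality from path stability and a connected feasible set [2], and adds integer variables [3]. However, singularities do occur under the hypotheses of [1], as Remark 2 shows. We therefore allow paths to fold and to branch.

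Question (II) has an order-theoretic answer. Stored water makes releases more productive. This complementarity has been used in dynamic programming for hydropower [4], and it is an instance of supermodularity [5]. We observe that, for one prismatic reservoir, the deformation (1) amounts to a translation of the water level. As a result the path approaches all stationary schedules from above, and it cannot pass any of them. The comparison argument is modeled on the sliding method [6] and on Middleton's no-passing rule [7].

Question (III) is our main concern. If heads vary by at most a factor $\kappa$, the linear model is within a factor $\kappa$ of the optimum. Additive bounds for convex approximations have been obtained by summing the errors of the individual bilinear terms [8]. The closest result for local solutions is due to Baayen and Postek [9]. For a class of problems without bounds on the states, they show that a KKT point is optimal among the controls whose outputs lie in its tangent cone. We are not aware of an earlier approximation ratio for the endpoint of the continuation.

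This work finds the exact ratio for one prismatic reservoir, over all horizons, inflows, nonnegative prices, and bounds on levels and releases. The worst-case loss is of second order in the head variation, and an explicit family of examples shows that it cannot be reduced. A second family shows that the whole advantage over the linear model can disappear when another reservoir is added. Table 1 gives some values. The downstream plant in the example of [1] has $\kappa=1.3$.

**Table 1.** Worst-case fraction of the optimal revenue that is lost, for prismatic reservoirs.

| $\kappa$ | 1.1 | 1.3 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Linear model, one reservoir | 9.1% | 23.1% | 50% | 90% | 100% |
| Continuation, one reservoir | 0.15% | 1.04% | 5.97% | 28.9% | 50% |
| Continuation, two reservoirs (setting of Proposition 4) | 9.1% | 23.1% | 50% | 90% | 100% |

## 2 Parametric programming and continuation paths

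Let $X$ be a nonempty polytope. We consider problems
$$\max_{x\in X}F_\theta(x),\qquad\theta\in[0,1], \tag{$\mathcal P^\theta$}$$
where $F_\theta(x)$ and $\nabla F_\theta(x)$ are continuous in $(\theta,x)$ and $F_0$ is affine. Such problems are zero-convex in the sense of [1]. We write $F=F_1$ and $F^*=\max_XF$. Inequalities between vectors are componentwise.

**Definition 1.** A point $x\in X$ is *stationary* for $(\mathcal P^\theta)$ if $\nabla F_\theta(x)\cdot(x'-x)\le0$ for all $x'\in X$. We then call $(\theta,x)$ a *stationary pair*.

Since the constraints are linear, the stationary points are the KKT points. They include all local maxima.

**Definition 2.** A *continuation path* is a continuous curve $t\mapsto(\theta(t),x(t))$, $t\in[0,1]$, of stationary pairs with $\theta(0)=0$, $\theta(1)=1$, and $\theta(t)<1$ for $t<1$. Its *endpoint* is $x(1)$.

The parameter $\theta$ need not increase along the path.

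**Lemma 1.** *If $(\theta,x)\mapsto\nabla F_\theta(x)$ is semialgebraic, then a continuation path exists.*

*Proof.* Browder's theorem [10] states that, for $X$ compact and convex and $\Phi:[0,1]\times X\to X$ continuous, the set $\{(\theta,x):\Phi(\theta,x)=x\}$ has a connected component that meets both $\theta=0$ and $\theta=1$. Let $\Phi(\theta,x)$ be the projection of $x+\nabla F_\theta(x)$ onto $X$. The set in question then consists of the stationary pairs, and it is semialgebraic. Connected components of semialgebraic sets are path connected [11, Sections 2.4 and 2.5]. Take a path from $\theta=0$ to $\theta=1$ and stop it at its first arrival. ∎

## 3 Hydroelectric revenue

Consider one reservoir with active volume $V\in[0,C]$, level-volume relation $\Gamma$, and fixed tailwater level $H_t$. Its head and its *head ratio* are
$$h(V)=\Gamma(V)-H_t,\qquad \kappa=h(C)/h(0).$$
The reservoir is *prismatic* if $h$ is affine.

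We use the implicit time discretization of [1] with $\Delta t=1$, and absorb $g\rho\eta$ into the prices $p_j$. The initial volume $V_0$ and the inflows $I_j$ are given. A *schedule* is a vector $V=(V_1,\dots,V_T)$ of volumes, with releases
$$Q_j(V)=I_j+V_{j-1}-V_j.$$
The entry with index $0$ of any schedule is understood to be $V_0$. The feasible set and the objective are
$$X=\big\{V:\ \underline V_j\le V_j\le\overline V_j,\ \ \underline Q_j\le Q_j(V)\le\overline Q_j\ \text{ for all }j\big\},\qquad F_\theta(V)=\sum_{j=1}^Tp_j\,Q_j(V)\,h_\theta(V_j).$$
There are no separate bounds on power. In the example of [1], those bounds are implied by the others.

To define the deformed head $h_\theta$, extend $h$ beyond $C$ by its tangent line. Set $c=(\Delta H)_0/h'(C)$ and
$$\sigma=\frac{c(1-\theta)}{\theta},\qquad h_\theta(V)=\theta\,h(V+\sigma)\quad(0<\theta\le1),\qquad h_0(V)=(\Delta H)_0. \tag{2}$$
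For $\sigma\ge C$ we have $h_\theta(V)=(1-\theta)(\Delta H)_0+\theta\,[h(C)+h'(C)(V-C)]$. Hence $h_\theta$ and $h_\theta'$ are continuous at $\theta=0$.

For a prismatic reservoir this identity holds for every $\theta$, so that (2) is exactly the deformation (1). For a curved level-volume relation, (2) differs from the deformation in [1], and our results concern (2).

For $\theta>0$, introduce the shifted volumes $z_j=V_j+\sigma$, $0\le j\le T$. Then
$$\frac1\theta\frac{\partial F_\theta}{\partial V_j}=p_j\,(I_j+z_{j-1}-z_j)\,h'(z_j)-p_j\,h(z_j)+p_{j+1}\,h(z_{j+1}). \tag{3}$$
Here and below, terms with index $T+1$ are zero. The right-hand side depends on $\theta$ only through $z$. In these coordinates, increasing $\theta$ lowers the initial volume and the volume bounds and changes nothing else.

## 4 Analysis of the endpoint and its revenue

We make the following assumptions:

- **HED** The head $h$ is positive, concave and continuously differentiable on $[0,C]$, with $h'>0$. It consists of finitely many polynomial pieces.
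- **BOX** The set $X$ is nonempty, $0\le\underline V_j\le\overline V_j\le C$, and $\underline Q_j\ge0$.
- **PRC** All prices are nonnegative, and $p_j>0$ whenever $\underline Q_j<\overline Q_j$.

The polynomial pieces are used only to obtain a path from Lemma 1. Define
$$\psi(s)=\frac1{h(C)}\int_{C-s}^Ch(V)\,dV,\qquad R(h)=\max_{0\le s\le C}\left[\psi'(s)+\psi(s)\frac{h'(s)}{h(s)}\right]. \tag{4}$$
We have $\psi(0)=0$ and $\psi'(s)=h(C-s)/h(C)$, so $\psi$ is increasing and concave.

**Lemma 2.** *Assume HED, BOX and PRC. Let $x$ be stationary for $(\mathcal P^\theta)$ with $0<\theta<1$, and let $y$ be stationary for $(\mathcal P^1)$. Then $\min_{1\le j\le T}(x_j+\sigma-y_j)\ne0$.*

*Proof.* Suppose that the minimum is zero. Put $z_i=x_i+\sigma$, so that $z\ge y$ and $z_0>y_0$. Let $\{j,\dots,k\}$ be a maximal run of consecutive indices on which $z_i=y_i$, and let $e$ be its indicator vector. On this run $x_i<y_i$. Moreover,
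$$Q_j(x)>Q_j(y),\qquad Q_i(x)=Q_i(y)\ \ (j<i\le k),\qquad Q_{k+1}(x)<Q_{k+1}(y)\ \text{ if }k<T.$$
The first inequality and PRC give $p_j>0$.

Replacing $x$ by $x+\tau e$ raises the volumes on the run, lowers $Q_j$ and raises $Q_{k+1}$. Each of these quantities moves toward its value under $y$, so $x+\tau e\in X$ for small $\tau>0$. In the same way $y-\tau e\in X$. Stationarity gives
$$\theta^{-1}\nabla F_\theta(x)\cdot e\le0\le\nabla F(y)\cdot e.$$
On the other hand, summing (3) over the run gives
$$\theta^{-1}\nabla F_\theta(x)\cdot e-\nabla F(y)\cdot e=p_j\big(Q_j(x)-Q_j(y)\big)h'(y_j)+p_{k+1}\big(h(z_{k+1})-h(y_{k+1})\big)>0.$$
This is a contradiction. ∎

The next lemma bounds what can be gained by keeping less water. Its proof is a potential function argument, in which a deficit $s$ is charged $\psi(s)$ times the water value.

**Lemma 3.** *Assume HED, BOX and nonnegative prices. If $x$ is stationary for $(\mathcal P^1)$ and $y\in X$ satisfies $y\le x$, then $F(y)\le R(h)F(x)$.*

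*Proof.* Write $Q_j=Q_j(x)$ and $Q_j'=Q_j(y)$. Treat releases and volumes as separate variables. Let $\lambda_j$ be the KKT multiplier at $x$ of the mass balance $I_j+V_{j-1}-V_j-Q_j=0$, and set $\lambda_{T+1}=0$. The KKT conditions imply
$$\begin{aligned}
Q_j<\overline Q_j\ &\Longrightarrow\ \lambda_j\ge p_jh(x_j),\\
Q_j>\underline Q_j\ &\Longrightarrow\ \lambda_j\le p_jh(x_j),\\
x_j>\underline V_j\ &\Longrightarrow\ \lambda_j\le\lambda_{j+1}+p_jQ_jh'(x_j).
\end{aligned} \tag{5}$$
Both $p_jh(x_j)$ and $p_jQ_jh'(x_j)$ are nonnegative, and only the implications (5) will be used.

Let $s_j=x_j-y_j$. Then $s_0=0$, $0\le s_j\le x_j\le C$ for $j\ge1$, and $Q_j'-Q_j=s_j-s_{j-1}$. For each $j$,
$$\begin{aligned}
\lambda_{j+1}\psi(s_j)-\lambda_j\psi(s_{j-1})
&\ge\lambda_j\big(\psi(s_j)-\psi(s_{j-1})\big)-p_jQ_jh'(x_j)\psi(s_j)\\
&\ge p_jh(x_j)\big(\psi(s_j)-\psi(s_{j-1})\big)-p_jQ_jh'(x_j)\psi(s_j)\\
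&\ge p_jh(x_j)\psi'(s_j)(Q_j'-Q_j)-p_jQ_jh'(x_j)\psi(s_j)\\
&=p_jQ_j'\,h(x_j)\psi'(s_j)-p_jQ_jh(x_j)\left[\psi'(s_j)+\psi(s_j)\frac{h'(x_j)}{h(x_j)}\right].
\end{aligned}$$
The first inequality is an equality if $s_j=0$, and otherwise it follows from the third line of (5). The second follows from the first two lines of (5), because $\psi(s_j)-\psi(s_{j-1})$ has the sign of $Q_j'-Q_j$. The third is the concavity of $\psi$.

By HED, the function $h'/h$ is decreasing. Since $s_j\le x_j\le C$, it follows that
$$\frac{h(y_j)}{h(x_j)}=\frac{h(x_j-s_j)}{h(x_j)}\le\frac{h(C-s_j)}{h(C)}=\psi'(s_j),\qquad\frac{h'(x_j)}{h(x_j)}\le\frac{h'(s_j)}{h(s_j)}.$$
Therefore
$$\lambda_{j+1}\psi(s_j)-\lambda_j\psi(s_{j-1})\ge p_jQ_j'h(y_j)-R(h)\,p_jQ_jh(x_j).$$
Sum over $j$. The left-hand side telescopes to zero. ∎

**Proposition 1.** *Assume HED, BOX and PRC. Then $(\mathcal P^1)$ has a componentwise greatest stationary point $\bar x$. Every continuation path ends at $\bar x$, for every choice of $(\Delta H)_0>0$.*

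*Proof.* A continuation path exists by Lemma 1. Take any such path and any stationary point $y$ of $(\mathcal P^1)$. The function
$$t\mapsto\theta(t)\min_{1\le j\le T}\big(x_j(t)-y_j\big)+c\,(1-\theta(t))$$
is continuous. It equals $c>0$ where $\theta(t)=0$, and by Lemma 2 it does not vanish where $0<\theta(t)<1$. It is therefore positive on $[0,1)$. Letting $t\to1$ gives $x(1)\ge y$. Since $x(1)$ is itself stationary, it is the greatest stationary point. ∎

**Theorem 1.** *Assume HED, BOX and PRC. Then $F^*\le R(h)F(\bar x)$, and $R(h)\le2-1/\kappa$. For a prismatic reservoir,*
$$R(h)=\frac{2\kappa+2-\sqrt{6\kappa+3}}{\kappa}. \tag{6}$$

*Proof.* A global maximizer is stationary, so it lies below $\bar x$ by Proposition 1. Lemma 3 gives the first claim. The second follows from $\psi'(s)\le1$, $\psi(s)\le s$ and $s\,h'(s)\le h(s)-h(0)$.

The number $R(h)$ does not depend on the units of head and volume. In the prismatic case we may thus take $h(V)=1+V$ and $C=\kappa-1$. With $v=1+s$, the bracket in (4) is
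$$1-\frac s\kappa+\frac{s-s^2/(2\kappa)}{1+s}=2+\frac2\kappa-\frac1{2\kappa}\left(3v+\frac{2\kappa+1}{v}\right).$$
It is largest at $v=\sqrt{(2\kappa+1)/3}$, which lies in $(1,\kappa)$. This gives (6). ∎

The analysis in [1] concerns paths of the logarithmic barrier problem. Let $g_1,\dots,g_N$ be the slacks of the bounds that are not tight on all of $X$. A *barrier path* with parameter $\mu>0$ is a continuous curve, running from $\theta=0$ to $\theta=1$, of stationary points of $F_\theta+\mu\sum_i\ln g_i$ on the relative interior of $X$. For a prismatic reservoir the guarantee extends to limits of these paths, and to zero prices.

**Proposition 2.** *Assume HED with $h$ affine, BOX and nonnegative prices. Let $x$ be the endpoint of a continuation path, or a limit of endpoints of barrier paths as $\mu\to0$. Then $F^*\le R(h)F(x)$.*

*Proof.* We first find a connected set $K$ of stationary pairs that contains $(1,x)$ and a pair with $\theta=0$. For a continuation path, take its image. On a barrier path, every point $(\theta,V)$ satisfies
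$$\nabla F_\theta(V)\cdot(V'-V)=\mu\sum_i\left(1-\frac{g_i(V')}{g_i(V)}\right)\le\mu N\qquad\text{for all }V'\in X.$$
Hence limits of such points as $\mu\to0$ are stationary pairs. The images of the paths are compact and connected. A subsequence of them converges in the Hausdorff metric, and we take its connected limit as $K$.

Let $y$ be a global maximizer of $F$ with the least sum of coordinates. Since $X$ is a polytope, there is $r>0$ such that $y-e\in X$ and $\|e\|\le r$ imply $y-2e\in X$. For $(\theta,V)\in K$ with $\theta>0$, put $z_j=V_j+\sigma$ and $e_j=\max(y_j-z_j,0)$. Note that $e_0=0$. We claim that $e=0$ or $\|e\|>r$.

Consider the schedules $V+e$ and $y-e$, with entries $\max(z_j,y_j)-\sigma$ and $\min(z_j,y_j)$. Their volumes lie between those of $V$ and $y$. So do their releases, because an increment of the maximum or minimum of two sequences lies between the increments of the two sequences. Both schedules are therefore feasible.

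We have $y-e\le z$, with equality on the support of $e$. The right-hand side of (3) is nondecreasing in $z_{j-1}$ and $z_{j+1}$. Hence
$$\nabla F(y-e)\cdot e\le\theta^{-1}\nabla F_\theta(V)\cdot e\le0.$$
Since $F$ is quadratic, $F(y)-F(y-2e)=2\nabla F(y-e)\cdot e\le0$. If $0<\|e\|\le r$, then $y-2e$ is a global maximizer with a smaller sum of coordinates. This proves the claim.

Set $e=0$ for $\theta=0$. As $e=0$ whenever $\sigma\ge C$, the function $\|e\|$ is continuous on $K$. By the claim and connectedness, it vanishes on $K$. Thus $y\le x$, and Lemma 3 applies. ∎

**Remark 1.** Proposition 1 and Theorem 1 also hold for multistage stochastic problems on a finite scenario tree. Let $j$ index the nodes, read $j-1$ as the parent, and include the node probabilities in $p_j$. Terms with index $j+1$ become sums over the children of $j$. In Lemma 2, the run becomes a maximal connected set of nodes with $z_i=y_i$. Its top node plays the role of $j$, and the children outside it play the role of $k+1$. The proofs are otherwise unchanged.

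## 5 Examples

### 5.1 One reservoir: the bound cannot be improved

**Theorem 2.** *Let $h$ satisfy HED. There are instances satisfying BOX and PRC, with constant volume bounds $0$ and $C$, for which $F^*/F(\bar x)$ is arbitrarily close to $R(h)$. If $h$ is affine, these instances have a continuation path that is parametrized by $\theta$ and consists of strict local maxima for $0<\theta\le1$.*

In the prismatic case the worst loss thus occurs on a path that never turns back.

*Proof.* Fix $s\in(0,C)$ and an integer $m\ge3$ such that $\delta=s/m\le C-s$. Put
$$n=m^2,\qquad k=h'(s)/h(s),\qquad w_i=(1-\delta k)^{i-1}.$$
The weights $w_i$ are positive and decreasing, since $0<sk<1$. The reservoir starts full. The horizon consists of $m$ opening steps, $n$ cycles of four steps, and one closing step, as listed in Table 2. The decision variables are $u_l,a_i,b_i\in[0,\delta]$, and we write
$$D_0=u_1+\dots+u_m,\qquad D_i=D_{i-1}+b_i-a_i.$$

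**Table 2.** Data for the worst-case instance.

| Step | Inflow | Release | Price | Volume after the step |
|---|---|---|---|---|
| Opening step $l$ | $0$ | $u_l$ | $1/h(C+\delta)$ | $C-u_1-\dots-u_l$ |
| Cycle $i$, high sale | $0$ | $b_i$ | $w_i/h(C+3\delta)$ | $C-D_{i-1}-b_i$ |
| Cycle $i$, drawdown | $0$ | $C-s-\delta$ | $0$ | $s+\delta-D_{i-1}-b_i$ |
| Cycle $i$, low sale | $0$ | $\delta-a_i$ | $w_i/h(s)$ | $s-D_i$ |
| Cycle $i$, refill | $C-s$ | $0$ | $0$ | $C-D_i$ |
| Closing step | $1$ | $1$ | $w_{n+1}/h'(C)$ | $C-D_n$ |

The volume bounds are equivalent to $0\le D_i\le s$ for all $i$. Summation by parts gives
$$S:=\sum_{i=1}^n(w_i-w_{i+1})D_i+w_{n+1}D_n=D_0+\sum_{i=1}^nw_i(b_i-a_i). \tag{7}$$

*The endpoint.* Let $x$ be the schedule with $u=a=b=0$. It is the greatest element of $X$. Since $w_i\delta k=w_i-w_{i+1}$, the derivative of $F$ at $x$ toward a feasible point $(u,a,b)$ is
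$$\frac{h(C)}{h(C+\delta)}D_0+\sum_iw_i\left(\frac{h(C)}{h(C+3\delta)}b_i-a_i\right)-S.$$
By (7), this equals
$$-\left(1-\frac{h(C)}{h(C+\delta)}\right)D_0-\left(1-\frac{h(C)}{h(C+3\delta)}\right)\sum_iw_ib_i\le0.$$
Hence $x$ is stationary, and $\bar x=x$.

*The loss.* Let $y$ be the schedule with all $u_l,a_i,b_i$ equal to $\delta$. It is feasible, with $D_i=s$ throughout. As $m\to\infty$, we have $w_{n+1}\to0$ and $\delta\sum_{i\le n}w_i=(1-w_{n+1})/k\to1/k$. Therefore
$$F(x)=\delta\sum_{i=1}^nw_i+w_{n+1}\frac{h(C)}{h'(C)}\longrightarrow\frac1k,$$
$$F(y)\ge\delta\sum_{l=1}^m\frac{h(C-l\delta)}{h(C+\delta)}+\frac{h(C-s-\delta)}{h(C+3\delta)}\,\delta\sum_{i=1}^nw_i\longrightarrow\psi(s)+\frac{\psi'(s)}k.$$
The ratio of the two limits is the bracket in (4). Its supremum over $s\in(0,C)$ is $R(h)$.

*The path.* Now let $h(V)=1+V$ and $C=\kappa-1$. For $\theta>0$, let $Z$ be the point of $[0,s]$ nearest to $m(\sigma-\delta)/(m+1)$. Define $x(\theta)$ by $u_l=Z/m$ and $a=b=0$. This curve is continuous, is constant near $\theta=0$, and ends at $x$.

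The opening steps contribute
$$\frac1{\kappa+\delta}\Big[(\kappa+\sigma)D_0-\tfrac12D_0^2-\tfrac12\sum_lu_l^2\Big] \tag{8}$$
to $F_\theta/\theta$. Put $E=\sigma-Z\ge0$ and
$$\alpha=\frac E{1+s},\qquad\beta=\frac{E-3\delta}{\kappa+3\delta},\qquad\gamma=\frac{E-Z/m-\delta}{\kappa+\delta}.$$
The derivative of $F_\theta/\theta$ at $x(\theta)$ in a feasible direction $(\dot u,\dot a,\dot b)$ is
$$(1+\gamma)\dot D_0+\sum_iw_i\big[(1+\beta)\dot b_i-(1+\alpha)\dot a_i\big]-\dot S.$$
By (7), this equals
$$\gamma\dot S-\sum_iw_i\big[(\gamma-\beta)\dot b_i+(\alpha-\gamma)\dot a_i\big]. \tag{9}$$

If $\gamma<0$, then $Z=0$, so all $D_i$ are at their lower bounds and $\dot S\ge0$. If $\gamma>0$, then $Z=s$ and $\dot S\le0$. In every case $\gamma\dot S\le0$.

Next, $\gamma<\alpha$ because $E\ge0$ and $1+s\le\kappa$. Also $\beta<\gamma$, because $Z/m\le\delta$ and $3\delta\le s<\kappa$ give
$$(\kappa+\delta)(\kappa+3\delta)(\gamma-\beta)\ge\delta(\kappa+2E-3\delta)>0.$$
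Since $\dot a,\dot b\ge0$, the derivative (9) is nonpositive, and it can vanish only if $\dot a=\dot b=0$. Along such a direction, (8) is strictly concave and the remaining terms are affine. The second-order sufficient condition therefore holds, and $x(\theta)$ is a strict local maximum. Stationarity at $\theta=0$ follows by continuity. ∎

### 5.2 One reservoir: other solutions can be much worse

The linear model has no bound independent of $\kappa$. Start with a full reservoir, offer a release in $[0,C]$ at a small price $p>0$, and then prescribe a unit inflow and a unit release at price $1$. The linear model empties the reservoir and earns $(1+pC)h(0)$, whereas keeping the water earns $h(C)$. The ratio tends to $\kappa$ as $p\to0$.

Arbitrary local optima have no such bound either. The bound of $2$ is thus a property of the optimum that continuation selects.

**Proposition 3.** *For every $\kappa>32$ there is a prismatic instance with three time steps, satisfying HED, BOX and PRC, that has a strict local maximum $x$ with $F^*\ge(\kappa/32)F(x)>0$.*

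*Proof.* Let $h(V)=1+V$, $V_0=C=\kappa-1$ and $d=\kappa/3$, with no inflow and with volume bounds $0$ and $C$. The releases are $d-a$, $C-d$ and $b$, where $a,b\in[0,d]$. The prices are $4/\kappa$, $0$ and $1$. The feasible set is $0\le b\le a\le d$, and
$$F=\frac4\kappa(d-a)(2d+a)+b(1+a-b).$$
At the origin $F=8\kappa/9$. The linear part $-\frac43a+b$ is negative in every nonzero feasible direction, so the origin is a strict local maximum. At $(a,b)=(d,d/2)$ we have $F\ge\kappa^2/36$. ∎

**Remark 2.** This instance satisfies the hypotheses BND, OBJ, LIN and IND of [1]. To put it in that form, impose the fixed quantities by affine equations, and give them and the powers bounds that are never attained. The equations then determine all variables successively from the two free releases.

For small $\mu$, the barrier problem has one stationary point at $\theta=0$ and at least two at $\theta=1$. Its stationary points stay away from the boundary, so their number would be constant if the KKT Jacobian were always nonsingular. Hence [1, Proposition 1] does not hold as stated. Its proof uses $\operatorname{rank}(BA^{-1}B^T)=\operatorname{rank}B$, which can fail for indefinite $A$. None of our results relies on that proposition.

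### 5.3 Two reservoirs: no worst-case gain over the linear model

Consider a cascade of prismatic reservoirs, as in the example of [1]. The head $\Delta H_{r,j}$ of plant $r$ is the level of reservoir $r$ minus the level of the next reservoir, or of the tailwater. Prices and releases are nonnegative, and the polytope $X$ is given by the mass balances and by bounds on levels and releases. The deformation (1) gives $F_\theta=(1-\theta)L+\theta F$, where
$$F=\sum_{r,j}p_jQ_{r,j}\,\Delta H_{r,j},\qquad L=\sum_{r,j}p_jQ_{r,j}\,(\Delta H_r)_0.$$
The cascade has *head ratio at most $\kappa$* if there are numbers $\underline h_r>0$ such that $\underline h_r\le\Delta H_{r,j}\le\kappa\underline h_r$ on $X$.

**Proposition 4.** *Let the head ratio be at most $\kappa$, and let $(\Delta H_r)_0=\nu\underline h_r$ for some $\nu>0$. If a continuation path $x(\theta)$ is parametrized by $\theta$, then $F(x(1))\ge F(x(0))\ge F^*/\kappa$.*

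*Proof.* We have $L\le\nu F\le\kappa L$ on $X$, and $x(0)$ attains $L^*=\max_XL$. This gives the second inequality.

For the first, let $v(\theta)=F_\theta(x(\theta))$. Fix $\theta$, let $\theta'$ be close to it, and write $x=x(\theta)$, $x'=x(\theta')$ and $d=x'-x$. Since $X$ is a polytope and $d$ is small, $x'\pm d\in X$. Hence $\nabla F_{\theta'}(x')\cdot d=0$. The linear functional $\nabla F_{\theta'}(x')$ is close to $\nabla F_\theta(x)$, so every vertex of $X$ that maximizes the former also maximizes the latter. As $x'$ is a convex combination of such vertices, $\nabla F_\theta(x)\cdot d=0$.

Since $F_\theta$ is quadratic, it follows that
$$F_\theta(x')-F_\theta(x)=\tfrac12\nabla F_\theta(x')\cdot d=\tfrac12(\theta-\theta')\nabla(F-L)(x')\cdot d=o(|\theta'-\theta|).$$
Thus $v'(\theta)=(F-L)(x(\theta))$. The function $L^*+(v(\theta)-L^*)/\theta$ therefore has derivative $(L^*-L(x(\theta)))/\theta^2\ge0$. It tends to $F(x(0))$ as $\theta\to0$, and it equals $F(x(1))$ at $\theta=1$. ∎

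**Theorem 3.** *For every $\kappa>1$ and $\varepsilon>0$ there is a cascade of two prismatic reservoirs, with head ratio at most $\kappa$, and a schedule $x$ such that $F^*\ge(\kappa-\varepsilon)F(x)$ and $F(x)>0$, with the following property. For any positive nominal heads, $x$ is a strict local maximum for every $\theta$, and every continuation path stays at $x$.*

*The same holds if each head $H$ is instead deformed to $G_\theta(H)>0$, where $G$ and $\partial G/\partial H$ are continuous in $(\theta,H)$, $G_0$ is constant, and $G_1(H)=H$.*

*Proof.* It suffices to treat the general deformation. Take $m\ge2$, and put $n=m^2$, $\delta=(\kappa-1)/m$ and $W=n\delta$. Both reservoirs have unit area, there is no inflow, and the tailwater level is $0$. The downstream level lies in $[1,\kappa]$ and starts at $1$. The upstream level lies in $[B,B+W]$ and starts at $B+W$. For large $B$ the head ratio is at most $\kappa$.

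The horizon has two seasons of $n$ rounds each. A round consists of two steps:

1. The upstream plant may release up to $W$. The downstream plant is closed and the price is zero.
2. The downstream plant may release up to $\delta$, and the upstream plant is closed. In the first season the price is $1$, and the downstream level must return to $1$. In the second season the price is $1-1/m$.

Only the downstream plant earns revenue. For a feasible schedule $x'$, let $\omega(x')$ be the volume left upstream after the first season. Exactly one schedule $x$ has $\omega=0$, namely the one that passes $\delta$ through both plants in every round of the first season. It earns $F(x)=W$.

Let $q_i$ and $H_i$ be the downstream releases and heads of $x'$ at the second steps of the second season, and write $\omega=\omega(x')$. Then $\sum_iq_i\le\omega$ and $0\le H_i-1\le\omega$. On the segment from $x$ to $x'$, the objective is
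$$\varphi(t)=G_\theta(1)(W-t\omega)+\Big(1-\frac1m\Big)\sum_it\,q_i\,G_\theta\big(1+t(H_i-1)\big).$$
With $M_\theta=\max_{[1,\kappa]}|\partial G_\theta/\partial H|$, we obtain
$$\varphi'(t)\le-\frac{G_\theta(1)}m\,\omega+2M_\theta\,\omega^2,\qquad0\le t\le1.$$
Since $M_0=0$, the schedule $x$ is the only stationary point at $\theta=0$. Moreover, there is $\omega_0>0$, independent of $\theta$, such that $\varphi'<0$ on $[0,1]$ whenever $0<\omega\le\omega_0$. Hence $x$ is always a strict local maximum, and no schedule with $0<\omega\le\omega_0$ is stationary. By continuity, every continuation path stays at $x$.

Finally, consider the schedule that releases nothing in the first season. In each of the first $n-m$ rounds of the second season, it fills the downstream reservoir to level $\kappa$ and then releases $\delta$. This uses at most $W$, and so
$$\frac{F^*}{F(x)}\ge\Big(1-\frac1m\Big)\frac{(n-m)\,\delta\,(\kappa-\delta)}{W}=\Big(1-\frac1m\Big)^2(\kappa-\delta)\longrightarrow\kappa$$
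as $m\to\infty$. ∎

## 6 Conclusions

For one reservoir under HED, BOX and PRC, continuation with the deformation (2) gives a consistent answer without path stability: every path ends at the fullest stationary schedule. The worst-case ratio of this schedule is exactly $R(h)<2$. For a prismatic reservoir, (2) is the deformation of [1] and the ratio is (6). When the head varies by 30%, a global solver can therefore add at most about 1.05% to the revenue, and some instances approach this figure. For two reservoirs, continuation can remain at the linear solution and lose a factor arbitrarily close to $\kappa$, whatever the nominal heads.

The upper bounds concern paths that are followed continuously. They do not bound the length of a path, and they do not cover a solver that jumps to another branch at a fold. Binding power limits, variable turbine efficiency, and the deformation of [1] for curved level-volume relations remain open.
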